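# Limits of the Dissipativity Constraint for Probabilistic $\mathcal L_2$-Gain Stabilization: A Sharp Gaussian Bound and a Non-Gaussian Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Han, Bao and Huang proposed a convex one-step dissipativity constraint for optimization-based control. It is meant to keep the ultimate probability of violating an $\mathcal L_2$ gain bound below $p$, using only the noise covariances. We determine what the constraint guarantees for an exactly known linear system with independent i.i.d. noises and a steady-state Kalman filter. Under Gaussian noise, $p$ can be replaced by a crossing probability of a squared Bessel process that is exponentially small in $1/p$. No smaller bound holds for all systems and certificates. Without Gaussianity, the guarantee can fail completely. For one two-input system and *every* non-Gaussian forecast error of the prescribed variance, a controller obeying the constraint makes the $T$-step gain grow like $\sqrt T$ almost surely, which is the fastest possible rate. A different online rule, based on the same offline certificate, has ultimate failure probability zero for every admissible noise law.

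## I. Introduction

Input uncertainty makes the worst-case $\mathcal L_2$ gain of a stochastic system unbounded in general. Yan, Han, Bao and Huang [1] therefore study the distribution of the ratio $\Gamma_T$ of output norm to disturbance norm over $T$ steps. Their linear matrix inequalities (LMIs) produce a level $\gamma_0$ and a linear feedback for which $\Gamma_T>\gamma$ has ultimate probability at most $p=\gamma_0^2/\gamma^2$. They also propose imposing the underlying dissipation inequality online, so that an economic objective can be optimized under the same guarantee [1, Secs. III-B and III-D]. They ask whether more knowledge of the disturbance distribution gives a tighter bound.

One-step conditions in expectation go back to Kushner [2]. For discrete-time barrier functions, Cosner, Culbertson and Ames [3] sharpen the resulting probability bounds by Freedman's inequality. This needs a one-sided bound on the increments and a bound on their conditional variances, which a quadratic storage driven by Gaussian noise lacks. Barrier conditions on a Kalman estimate are studied in [4]. Performance bounds for optimization-based controllers and stochastic economic predictive control appear in [5], [6]. To our knowledge, the worst-case distribution of $\Gamma_T$ under the constraint of [1] has not been determined.

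This paper considers all controllers that obey the constraint. With an exact model, independent i.i.d. noises and a steady-state filter, we prove the following.

1. Under Gaussian noise, the ultimate failure probability is at most an explicit number $\Pi_\delta(p)\le p^{-1/2}e^{(1-1/p)/2}$. This is the exact supremum over systems, certificates and controllers. For left-invertible systems without unit-circle zeros, the failure probability tends to zero.
2. For one system and certificate, every non-Gaussian law of the forecast error admits a controller with $\Gamma_T\to\infty$ almost surely. Arbitrarily large gains also occur with time-invariant feedback and mean-square bounded signals.
3. A rule based on measured output energy gives $\limsup_T\Gamma_T\le\gamma_0$ almost surely for every admissible law.

The second result concerns the online constraint. It does not contradict the bound of [1] for its linear feedback.

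We use several known ideas. Maximal volatility is optimal for reaching a goal by a deadline in the gambling problems of [7], [8]. The crossing probability that arises is that of a square-root boundary [9]–[11]. Linearity of regression is a classical characterization of the Gaussian law [12]. Running budgets enforce average constraints in [13], [14].

Section II formulates the problem, and Section III proves the results. Section IV evaluates them numerically, and Section V concludes.

**Notation.** We write $\|v\|_M^2=v^\top Mv$. The standard normal upper tail is $\bar\Phi$, and $\langle N\rangle$ is the quadratic variation of $N$. A term is $o_{\mathbb P}(T)$ if its ratio to $T$ tends to zero in probability. Sums without limits run over $1\le k\le T$.

## II. Preliminaries and Problem Formulation

### A. Background on the Probabilistic Design

In [1], a window of the variable $w=(y,u,d)$ is represented by a state $g_k$, called the parameterizer. Expressing the virtual input in [1, (21)] through $u_k$ gives
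$$
g_k=Ag_{k-1}+Bu_k+Ed_k,\qquad y_k=Cg_k,\qquad w^m_k=Hg_k+n_k. \tag{1}
$$
Here $u_k=\bar u_k+\Delta u_k$ with command $\bar u_k$, and $d_k=m_k+\Delta d_k$ with forecast $m_k$. The vector $w_k^m$ is a noisy measurement of $w_k$. In the notation of [1], $A=\mathcal E_p$, $B=\mathcal E_u$, $E=\mathcal E_f$, $C=\Pi_y\mathcal F$ and $H=\Pi_f\mathcal F$.

The steady-state Kalman filter has prior estimate $x_k$ and posterior estimate $\hat g_k$:
$$
x_k=A\hat g_{k-1}+B\bar u_k+Em_k,\qquad \hat g_k=x_k+\iota_k,\qquad \iota_k=\mathcal K(w_k^m-Hx_k). \tag{2}
$$
Its posterior error covariance is $\mathcal P$. The following assumption holds throughout.

**Assumption 1.** The model (1) is exact and $(I-\mathcal KH)A$ is Schur. The processes $\Delta u,\Delta d,n$ are mutually independent and i.i.d., with zero means and covariances $S_u,S_d,S_n>0$. The estimate $\hat g_0$ is deterministic. The error $g_0-\hat g_0$ is independent of the noises, with zero mean and covariance $\mathcal P$. The forecast is deterministic, and $T^{-1}\sum\|m_k\|^2\to\mu<\infty$.

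The *Gaussian case* is the case in which the noises and the initial error are Gaussian.

Put $e_k=g_k-x_k$ and $\hat y_k=Cx_k$. The processes $e$ and $\iota$ do not depend on the controller. For every noise law, $\iota$ is white, with the covariance $\mathcal N$ of [1, (36)], and $g_k-\hat g_k$ is uncorrelated with the innovations up to time $k$. The output prediction error has power
$$
J=\mathbb E\|Ce_k\|^2=\operatorname{tr}\big(C(\mathcal P+\mathcal N)C^\top\big).
$$
By the strong law, $T^{-1}\sum\|d_k\|^2\to D:=\mu+\operatorname{tr}S_d$ almost surely.

**Definition 1.** A *certificate* consists of $M>0$, gains $K,K_d$ and numbers $\gamma_1\ge0$, $\gamma_2>0$ such that
$$
\|A_cg+E_cm\|_M^2\le\|g\|_P^2+\gamma_1^2\|m\|^2\quad\text{for all }g,m, \tag{3}
$$
$$
\operatorname{tr}(M\mathcal N)+\operatorname{tr}(C\mathcal PC^\top)\le\kappa:=\gamma_2^2\operatorname{tr}S_d, \tag{4}
$$
where $P=M-C^\top C$, $A_c=A+BK$ and $E_c=E+BK_d$.

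By Schur complements, these are the LMIs [1, (38)]. Condition (3) implies $P\ge0$, and the left side of (4) equals $\operatorname{tr}(P\mathcal N)+J$. Define
$$
b_k=\gamma_1^2\|m_k\|^2+\kappa,\qquad b=\gamma_1^2\mu+\kappa,\qquad \gamma_0^2=b/D,\qquad \delta=b/\kappa\ge1.
$$
With $\rho=\mu/D$, we have $\gamma_0^2=\rho\gamma_1^2+(1-\rho)\gamma_2^2$, which is the level in [1, Thm. 3].

### B. Problem Formulation

Let $\Gamma_T^2=\sum\|y_k\|^2/\sum\|d_k\|^2$. A causal controller chooses $\bar u_k$ from the measurements before time $k$, the forecast and possibly an independent random seed.

**Definition 2.** A causal controller is *certified* if, at every step,
$$
\|x_k\|_M^2\le\|\hat g_{k-1}\|_P^2+b_k-\operatorname{tr}(M\mathcal N)-\operatorname{tr}(C\mathcal PC^\top). \tag{5}
$$

The linear feedback
$$
\bar u_k=K\hat g_{k-1}+K_dm_k \tag{6}
$$
is certified. For $\gamma_1=\gamma_2=\gamma\sqrt p$, inequality (5) is the online constraint proposed in [1], and then $\delta=1/(1-\rho)$. Any feasible command minimizes some strictly convex cost over (5), so a guarantee for arbitrary online objectives must cover every certified controller.

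Given $\gamma>\gamma_0$, put $p=\gamma_0^2/\gamma^2$. We ask how large the *ultimate failure probability* $\limsup_T\mathbb P\{\Gamma_T>\gamma\}$ can be.

## III. Limits of the Probabilistic Guarantee

### A. The Gaussian Case

Let $Q$ be the squared Bessel process of dimension $\delta$ started at $q\ge0$, that is, $dQ_t=\delta\,dt+2\sqrt{Q_t}\,dW_t$. Define
$$
Z^{\delta,q}=\max_{t\le1}(Q_t-q-\delta t),\qquad \Pi_\delta(p)=\mathbb P\{Z^{\delta,0}\ge\delta(1/p-1)\}.
$$

**Lemma 1.** *Let $\delta\ge1$ and $p\in(0,1)$.*

*(i) $Z^{\delta,0}$ has no atom in $(0,\infty)$, and $Z^{\delta',q}\to Z^{\delta,0}$ in law as $(\delta',q)\to(\delta,0)$.*

*(ii) Let $N$ be a continuous local martingale on $[0,1]$ with $N_0=0$ and $d\langle N\rangle_t\le4(q+\delta t+N_t)\,dt$, where $q\ge0$. Then $\mathbb P\{\max_tN_t\ge h\}\le\mathbb P\{Z^{\delta,q'}\ge h\}$ for all $h$ and all $q'>q$.*

*(iii) We have $\Pi_\delta(p)\le\Pi_1(p)\le p$ and $\Pi_\delta(p)\le(p^{-1}e^{1-1/p})^{\delta/2}$. With $r=1/p$,*
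$$
4\bar\Phi(\sqrt r)-4\bar\Phi(3\sqrt r)\le\Pi_1(p)\le\frac{2\bar\Phi(\sqrt r)}{\bar\Phi(\sqrt r-\sqrt{r-1})}. \tag{7}
$$

*Proof.* See the Appendix. ∎

The constraint acts on predicted outputs. The next lemma relates them to true outputs under nonlinear feedback.

**Lemma 2.** *In the Gaussian case, fix $c>0$. Uniformly over causal controllers with $\mathbb E\sum\|\hat y_k\|^2\le cT$,*
$$
\sum\|y_k\|^2=\sum\|\hat y_k\|^2+JT+o_{\mathbb P}(T).
$$

*Proof.* We have $y_k=\hat y_k+Ce_k$, and $T^{-1}\sum\|Ce_k\|^2\to J$ by ergodicity. It remains to bound $\sum a_k^\top e_k$, where $a_k=C^\top\hat y_k$.

Let $\nu_k$ be the normalized innovations, which are i.i.d. standard Gaussian. Then $a_k$ is a function of the seed and $\nu_1,\dots,\nu_{k-1}$. Stack the sequences and write $e=G\nu+e^\perp$, with $e^\perp$ independent of $\nu$ and the seed.

Since $e_k$ is uncorrelated with earlier innovations, $G_{kj}=0$ for $j<k$. Thus $(G^\top a)_j$ depends only on the seed and $\nu_1,\dots,\nu_{j-1}$, and $a^\top G\nu$ is a sum of martingale differences. Hence
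$$
\mathbb E(a^\top e)^2=\mathbb E\|G^\top a\|^2+\mathbb E\big[a^\top\operatorname{Cov}(e^\perp)a\big]=\mathbb E\big[a^\top\operatorname{Cov}(e)a\big].
$$
Filter stability bounds $\|\operatorname{Cov}(e)\|$ independently of $T$, so the right side is $O(T)$. ∎

Call the system *regular* if
$$
\begin{bmatrix}I-\lambda^{-1}A&-B\\ C&0\end{bmatrix}
$$
has full column rank whenever $|\lambda|=1$. This means that no nonzero constant or sinusoidal input is compatible with $y=0$ and $d=0$.

**Theorem 3.** *In the Gaussian case, fix a certificate and $\gamma>\gamma_0$.*

*(i) With the supremum taken over certified controllers,*
$$
\limsup_{T\to\infty}\ \sup\ \mathbb P\{\Gamma_T>\gamma\}\le\Pi_\delta(p).
$$

*(ii) If a certified controller satisfies $\mathbb E\sum\|x_k\|^2=O(T)$, then $\mathbb P\{\Gamma_T>\gamma\}\to0$. For a regular system, every certified controller satisfies this condition.*

*Proof.* (i) Write $\iota_k=L\nu_k$ with $LL^\top=\mathcal N$. By adding independent Brownian bridges, realize $\nu_k$ as $W_k-W_{k-1}$ for a vector Brownian motion $W$. Define
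$$
x(t)=x_k+L(W_t-W_{k-1})\quad(k-1<t\le k),\qquad N(t)=2\int_0^tx(s)^\top PL\,dW_s.
$$
Then $x(k)=\hat g_k$. Since $M>0$, induction on (5) shows that each $x_k$ is square integrable. Therefore $N$ is a square-integrable martingale.

Constraint (5) reads
$$
\|x_k\|_P^2+\operatorname{tr}(P\mathcal N)+\|\hat y_k\|^2+J\le\|\hat g_{k-1}\|_P^2+b_k.
$$
For $k-1<t\le k$, Itô's formula gives
$$
\|x(t)\|_P^2=\|x_k\|_P^2+(t-k+1)\operatorname{tr}(P\mathcal N)+N(t)-N(k-1).
$$
Combining these and summing yields
$$
\|x(t)\|_P^2+\sum_{j\le k}\big(\|\hat y_j\|^2+J\big)\le\|\hat g_0\|_P^2+\sum_{j\le k}b_j+N(t). \tag{8}
$$
Taking expectations shows that Lemma 2 applies uniformly. Hence
$$
\sum\|y_k\|^2\le bT+N(T)+o_{\mathbb P}(T). \tag{9}
$$

By (4), $P^{1/2}\mathcal NP^{1/2}\le\operatorname{tr}(P\mathcal N)I\le\kappa I$. Moreover, $\sum_{j\le k}b_j=bk+o(T)$ uniformly in $k\le T$. Thus (8) gives, on $[0,T]$,
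$$
d\langle N\rangle_t\le4\kappa\|x(t)\|_P^2\,dt\le4\kappa\big(\kappa Tq_T+bt+N(t)\big)\,dt,
$$
where $q_T\to0$ is deterministic and independent of the controller. The martingale $N(Tt)/(\kappa T)$ therefore satisfies the hypothesis of Lemma 1(ii) with $q=q_T$.

Fix $\eta>0$. We have $\gamma^2\sum\|d_k\|^2=bT/p+o_{\mathbb P}(T)$. By (9), outside an event of uniformly vanishing probability, $\Gamma_T>\gamma$ implies
$$
N(T)/(\kappa T)\ge\delta(1/p-1)-\eta.
$$
Apply Lemma 1(ii) with $q'=q_T+1/T$. Let $T\to\infty$ and then $\eta\to0$, using Lemma 1(i).

(ii) The stated condition gives $\mathbb E\langle N\rangle_T=O(T)$. Thus $N(T)=o_{\mathbb P}(T)$, and (9) proves the first claim.

For the second, extend $(x_k,\bar u_k)$ by zero outside $[1,T]$. Regularity and Parseval's identity give a constant $c$ with
$$
\sum\|x_k\|^2\le c\sum\|\hat y_k\|^2+c\sum_{k=1}^{T+1}\|x_k-Ax_{k-1}-B\bar u_k\|^2.
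$$
The residual in the last sum is $A\iota_{k-1}+Em_k$ for $2\le k\le T$. At the two ends it is $A\hat g_0+Em_1$ and $-Ax_T$. By (5) and (8), both $\mathbb E\sum\|\hat y_k\|^2$ and $\mathbb E\|x_T\|^2$ are $O(T)$. The claim follows. ∎

### B. An Extremal System

Both lower bounds use the system
$$
y_k=u_{1,k}+u_{2,k}+d_{k-1},\qquad S_u=I_2,\quad S_d=1,\quad S_n=I_4, \tag{10}
$$
with constant forecast $m$ and Gaussian $\Delta u$ and $n$. It is controllable and has lag one. Put $z=u_2$. The window $(w_{k-1},w_k)$ is parameterized by
$$
g_k=(z_k,\ z_{k-1},\ y_k,\ y_{k-1},\ d_k,\ d_{k-1},\ d_{k-2}).
$$

*1) The filter.* Each of $\Delta u_{1,k},\Delta u_{2,k},\Delta d_k$ is first estimated by half its measured value. For the disturbance, this leaves the error $f_k=(\Delta d_k-n_{d,k})/2$. The output measurement then has residual
$$
\varrho_k=\tfrac12\sum_{i=1}^2(\Delta u_{i,k}-n_{u_i,k})+f_{k-1}+n_{y,k},
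$$
of variance $5/2$. It corrects each of the estimates of $u_{1,k},u_{2,k},d_{k-1}$ by $\varrho_k/5$. Later measurements are independent of the remaining errors, so these estimates are never revised.

Write $\bar z_k$ and $\hat z_k$ for the prior and posterior estimates of $z_k$. For $k\ge2$,
$$
\hat z_k=\bar z_k+\omega_k,\qquad \omega_k=\tfrac12(\Delta u_{2,k}+n_{u_2,k})+\tfrac15\varrho_k. \tag{11}
$$
The variance of $\omega_k$ is $v:=3/5$. The diagonal of $\mathcal N$ is $(3/5,\,0,\,19/10,\,0,\,1/2,\,1/10,\,0)$, and $J=5/2$.

*2) The certificate.* For $\varepsilon\in(0,1)$, take
$$
P=\operatorname{diag}(1/\varepsilon,\varepsilon,\dots,\varepsilon),\qquad \gamma_1^2=\gamma_2^2=\frac{3}{5\varepsilon}+\frac52(1+\varepsilon). \tag{12}
$$
Then (4) holds with equality, $\gamma_0=\gamma_2$ and $\delta=1+m^2$.

The command assigns $\bar z_k$ and $\hat y_k$ freely. The fifth entry of $x_k$ is $m$. Its remaining entries copy entries $1,3,5,6$ of $\hat g_{k-1}$. Consequently,
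$$
\varepsilon\big(\|x_k\|_M^2-\|\hat g_{k-1}\|_P^2\big)\le\bar z_k^2+\varepsilon(1+\varepsilon)\hat y_k^2+\varepsilon^2m^2-(1-\varepsilon^2)\hat z_{k-1}^2-\varepsilon^2\hat z_{k-2}^2.
$$
Since $\gamma_1^2\ge\varepsilon$, the linear feedback $\bar z_k=\hat y_k=0$ satisfies (3). Thus (12) defines a certificate. The same inequality shows that (5) holds whenever
$$
\bar z_k^2+\varepsilon(1+\varepsilon)\hat y_k^2\le\Omega_k:=(1-\varepsilon^2)\hat z_{k-1}^2+\varepsilon^2\hat z_{k-2}^2+s, \tag{13}
$$
where $s=\varepsilon(\gamma_1^2-\varepsilon)m^2\ge0$.

*3) The controllers.* Any causal choice of $\sigma_k\in\{-1,1\}$ and $\theta_k\in[0,1]$ gives a certified controller through
$$
\bar z_k=\sigma_k\sqrt{(1-\theta_k)\Omega_k},\qquad \hat y_k=\sqrt{\frac{\theta_k\Omega_k}{\varepsilon(1+\varepsilon)}}. \tag{14}
$$
This controller stores energy in opposing actions of the two inputs and releases a fraction $\theta_k$ to the output. With $X_k=\hat z_k^2+\varepsilon^2\hat z_{k-1}^2$, we have
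$$
X_k=X_{k-1}+s-\theta_k\Omega_k+2\bar z_k\omega_k+\omega_k^2, \tag{15}
$$
$$
(1-\varepsilon^2)X_{k-1}\le\Omega_k\le X_{k-1}+s. \tag{16}
$$

**Theorem 4.** *Let $\delta\ge1$, $p\in(0,1)$ and $\eta>0$. Consider (10) in the Gaussian case with $m^2=\delta-1$. For all sufficiently small $\varepsilon$, the certificate (12) admits a single certified controller such that*
$$
\limsup_{T\to\infty}\mathbb P\{\Gamma_T>\gamma_0/\sqrt p\}\ge\Pi_\delta(p)-\eta.
$$

*Proof.* Take $\sigma_k=1$ and define
$$
a=s+v,\qquad v_\varepsilon=\frac{v}{1+\varepsilon^2},\qquad \ell=\frac{\varepsilon(1+\varepsilon)b}{p}-a.
$$
As $\varepsilon\to0$,
$$
a/v_\varepsilon\to\delta,\qquad \ell/v_\varepsilon\to\delta(1/p-1). \tag{17}
$$

First run (14) with $\theta_k=0$ for $n$ steps, from initial values $X_0$ that are tight as $n\to\infty$. The $\omega_k$ are Gaussian and independent of the past measurements. By (15), the increments of $X$ have conditional mean $a$ and conditional variance $4v\Omega_k+2v^2$. Also,
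$$
(1+\varepsilon^2)(\Omega_k-s)=X_{k-1}-\varepsilon^4(\hat z_{k-1}^2-\hat z_{k-2}^2),
$$
and the last term telescopes.

Stop when $X$ first exceeds $cn$, for any fixed $c$. Up to that time, the accumulated conditional variance is $4v_\varepsilon\sum_{j\le k}X_{j-1}+O(n)$. Each conditional variance is $O(n)$, and the largest squared increment has expectation $O(n\log n)$.

We use the diffusion approximation theorem [15, Ch. 7, Thm. 4.1]. It gives convergence to a well-posed diffusion when, after such stopping and rescaling, the jumps vanish and the predictable drift and quadratic variation approach the integrals of its coefficients. The estimates above verify these conditions for
$$
dX=a\,dt+2\sqrt{v_\varepsilon|X|}\,dW,\qquad X(0)=0.
$$
Thus $X_{\lfloor nt\rfloor}/n$ converges in law to $v_\varepsilon$ times a squared Bessel process of dimension $a/v_\varepsilon$. Let $\mathcal A_n$ be the event that $X_k\ge ak+\ell n$ for some $k\le n-2$. By (17) and Lemma 1(i), for small $\varepsilon$,
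$$
\liminf_n\mathbb P(\mathcal A_n)\ge\mathbb P\{Z^{a/v_\varepsilon,0}>\ell/v_\varepsilon\}\ge\Pi_\delta(p)-\eta.
$$

Now let $\tau$ be the first such crossing time, capped at $n-2$. Use $\theta_k=0$ for $k\le\tau$ and $\theta_k=1$ for $\tau<k\le n$. Then $X_n=\omega_n^2+\varepsilon^2\omega_{n-1}^2$. By (15) and Kolmogorov's maximal inequality,
$$
\varepsilon(1+\varepsilon)\sum_{k\le n}\hat y_k^2=X_\tau-X_n+\sum_{\tau<k\le n}(s+\omega_k^2)=X_\tau+a(n-\tau)+o_{\mathbb P}(n).
$$
On $\mathcal A_n$, this gives $\sum_{k\le n}\hat y_k^2\ge bn/p-o_{\mathbb P}(n)$.

Apply this rule on consecutive blocks ending at $T_j=(j+2)!$. The initial values of $X$ in the blocks are tight, and the $j$th block has length $(1-o(1))T_j$. On the crossing event of that block, Lemma 2 bounds the output energy up to $T_j$ below by $(b/p+J)T_j-o_{\mathbb P}(T_j)$. The permitted energy is $bT_j/p+o_{\mathbb P}(T_j)$. Since $J>0$, the theorem follows. ∎

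### C. The Non-Gaussian Case

In the Gaussian case, the sign $\sigma_k$ cannot anticipate $\omega_k$. For any other law of $\Delta d$, it can.

**Theorem 5.** *Consider (10) with any constant forecast and any certificate (12). Let $\Delta d$ have any non-Gaussian law with zero mean and unit variance.*

*(i) For every $\gamma$, there is a certified time-invariant feedback of $\hat g_{k-1}$ with $\sup_k\mathbb E\|w_k\|^2<\infty$ and $\liminf_T\Gamma_T>\gamma$ almost surely.*

*(ii) There is a certified controller with $\liminf_T\Gamma_T/\sqrt T>0$ almost surely.*

*Proof.* Let $\phi(x)=\mathbb E[f_k\mid\Delta d_k+n_{d,k}=x]$, and let $\chi$ be the characteristic function of $\Delta d_k$. If $\phi$ vanished almost surely, then
$$
\mathbb E\big[(\Delta d_k-n_{d,k})e^{it(\Delta d_k+n_{d,k})}\big]=0\quad\text{for all }t.
$$
This says $\chi'(t)=-t\chi(t)$, which forces $\Delta d_k$ to be Gaussian. Hence
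$$
\bar\xi:=\tfrac15\,\mathbb E|\phi(\Delta d_k+n_{d,k})|>0.
$$

Let $\hat d_{k-1}$ be the fifth entry of $\hat g_{k-1}$. For $k\ge2$, we have $2(\hat d_{k-1}-m)=\Delta d_{k-1}+n_{d,k-1}$. Choose
$$
\sigma_k=\operatorname{sign}\phi\big(2(\hat d_{k-1}-m)\big),\qquad\operatorname{sign}0=1.
$$
By (11), $\omega_k$ is $f_{k-1}/5$ plus a zero-mean term independent of the past. The variables $\xi_k=\sigma_k\omega_k$, $k\ge2$, depend on disjoint sets of noise variables. They are therefore i.i.d. with mean $\bar\xi$.

Put $R_k=|\hat z_k|+\varepsilon^2|\hat z_{k-1}|$. Concavity of the square root gives
$$
|\hat z_k|\ge\sigma_k\hat z_k=\sqrt{(1-\theta_k)\Omega_k}+\xi_k\ge(1-\theta_k)\big[(1-\varepsilon^2)|\hat z_{k-1}|+\varepsilon^2|\hat z_{k-2}|\big]+\xi_k.
$$
Also $X_k\ge R_k^2/(1+\varepsilon^2)$ by Cauchy–Schwarz. With (14) and (16), these imply
$$
R_k\ge(1-\theta_k)R_{k-1}+\xi_k,\qquad \hat y_k^2\ge\beta\theta_kR_{k-1}^2,\qquad \beta:=\frac{1-\varepsilon}{\varepsilon(1+\varepsilon^2)}. \tag{18}
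$$

(i) Take $\theta_k=\theta\in(0,1)$. Then $R_k\ge U_k$, where $U_1=0$ and $U_k=(1-\theta)U_{k-1}+\xi_k$. The averages of $U_k$ tend to $\bar\xi/\theta$ almost surely. By (18) and Cauchy–Schwarz, $\liminf_TT^{-1}\sum\hat y_k^2\ge\beta\bar\xi^2/\theta$.

For $k\ge2$, the errors $y_k-\hat y_k=\Delta u_{1,k}+\Delta u_{2,k}+f_{k-1}$ are i.i.d. with power $J$. The triangle inequality gives
$$
\liminf_T\Gamma_T\ge\frac{\bar\xi\sqrt{\beta/\theta}-\sqrt J}{\sqrt D}\quad\text{almost surely}. \tag{19}
$$
This exceeds $\gamma$ for small $\theta$.

For boundedness, note that $\bar z_k^2+\varepsilon^2\hat z_{k-1}^2=X_{k-1}+s-\theta\Omega_k$. By (16),
$$
\sqrt{X_k}\le\sqrt{1-\theta(1-\varepsilon^2)}\,\sqrt{X_{k-1}}+\sqrt s+|\omega_k|.
$$
Minkowski's inequality gives $\sup_k\mathbb EX_k<\infty$. By (14) and (16), all signals are then bounded in mean square.

(ii) Take $\theta_k=1/k$. Then (18) gives $kR_k\ge\sum_{j=2}^kj\xi_j$. By the strong law and summation by parts, $R_k\ge(\bar\xi/2-o(1))k$ almost surely. Hence $\sum\hat y_k^2\ge(\beta\bar\xi^2/8-o(1))T^2$. The energies of $y-\hat y$ and $d$ are $O(T)$, which proves the claim. ∎

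*Remark 1.* The derivation in [1, Sec. III-B] assumes that the estimate and its error are independent. The noise model there ensures only that they are uncorrelated. This suffices for linear feedback, but Theorem 5 shows that it does not suffice for the constraint (5). If $\Delta d$ and the initial error are made Gaussian, the same feedback from part (i) has ultimate failure probability zero at every $\gamma>\gamma_0$, by Theorem 3(ii).

*Remark 2.* The rate $\sqrt T$ is the largest possible for any system, noise law and certified controller. Indeed, (5) gives $\|x_k\|_P\le\|\hat g_{k-1}\|_P+\sqrt{b_k}$, and $\sum\|\iota_k\|^2=O(T)$ almost surely. Thus $\|x_k\|_P=O(k)$. Summing (5) gives
$$
\sum\|\hat y_k\|^2\le\|\hat g_0\|_P^2+\sum\big(b_k+2\|x_k\|_P\|\iota_k\|_P+\|\iota_k\|_P^2\big)=O(T^2).
$$
Since $\sum\|e_k\|^2=O(T)$ as well, $\Gamma_T=O(\sqrt T)$ almost surely.

System (10) has a redundant input, but regularity does not restore the guarantee.

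**Corollary 6.** *Fix $\Lambda>0$ and a non-Gaussian law of $\Delta d$ with zero mean and unit variance. There are a regular system, a certificate and a certified time-invariant feedback with $\liminf_T\Gamma_T>\Lambda\gamma_0$ almost surely.*

*Proof.* Fix $\varepsilon$ and take $m=0$. Append the output $y'=\alpha u_2$ to (10), where $0<\alpha<1$. The new system is regular.

Give the new sensor independent standard Gaussian noise, and give the sensor of $u_2$ the noise variance $1/(1-\alpha^2)$. The combination $(1-\alpha^2)u_2^m+\alpha y'^m$ measures $u_2$ with standard Gaussian noise. The combination $y'^m-\alpha u_2^m$ is independent noise. The filter is therefore unchanged.

Keep $P$, and increase $J$, $\gamma_1^2$ and $\gamma_2^2$ by $\alpha^2$. In (13), the coefficient of $\bar z_k^2$ becomes $1+\varepsilon\alpha^2$. Set the first predicted output to zero. Choose $\bar z_k$ as in Theorem 5(i), with $\theta=\varepsilon\alpha^2/(1+\varepsilon\alpha^2)$. This controller is certified, and its squared predicted output is $\alpha^2\bar z_k^2=\theta\Omega_k/\varepsilon$. Thus (18) and (19) still hold. Let $\alpha\to0$, noting that $\gamma_0$ and $J$ stay bounded. ∎

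### D. An Online Rule Valid for Every Noise Law

The measured output reveals the accumulated output energy under any admissible law. Let $S_y$ be the covariance of the output sensor noise, and define the credit
$$
c_k=\sum_{j<k}\big(b_j+\operatorname{tr}S_y-\|y_j^m\|^2\big).
$$

**Theorem 7.** *Fix a certificate and any noise laws satisfying Assumption 1. Suppose that at every step a causal controller either applies (6) or satisfies*
$$
\|x_k\|_M^2\le c_k. \tag{20}
$$
*Then $\limsup_T\Gamma_T\le\gamma_0$ almost surely.*

One may thus optimize over the convex set (20) when it is nonempty, and apply (6) otherwise.

*Proof.* Asymptotic estimates of sample paths below hold almost surely. By (3),
$$
\sum_{j\ge0}\|CA_c^jx\|^2\le\|x\|_M^2. \tag{21}
$$
Hence $\|CA_c^j\|=O(\lambda^j)$ for some $\lambda<1$. Finite variances, filter stability and convergence of the forecast power give
$$
\Lambda_T:=1+\max_{k\le T}\big(\|e_k\|+\|\iota_k\|+\|m_k\|\big)=o(\sqrt T).
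$$

Let $x^L,y^L$ be the signals obtained by applying (6) at all times with the same noise. We first show that, uniformly in $\tau\le T$,
$$
\sum_{k=\tau}^T\|y^L_k\|^2\le b(T-\tau)+o(T). \tag{22}
$$
Write $y^L=y^\circ+y^*$, where $y^\circ$ is the deterministic response to $\hat g_0$ and $m$. Both parts are $O(\Lambda_T)$ on $[1,T]$. We treat their energies and their cross term in turn.

By (3), the response from rest to $m_\tau,\dots,m_T$ has energy at most $\gamma_1^2\sum_{k=\tau}^T\|m_k\|^2$. The rest of $y_k^\circ$ is $O(\lambda^{k-\tau}\Lambda_T)$ and changes the energy by $o(T)$.

Up to an exponentially decaying term, $y^*$ is stationary and ergodic. By the orthogonality properties of the filter, (21) and (4), its power is
$$
\operatorname{tr}(C\mathcal PC^\top)+\sum_{j\ge0}\operatorname{tr}\big(CA_c^j\mathcal N(CA_c^j)^\top\big)\le\kappa.
$$

For the cross term, expand $y^*$ as an exponentially weighted moving average of the i.i.d. noises. Each lag contributes a martingale to $\sum_{k\le t}y_k^{\circ\top}y_k^*$. Since $\sum\|y_k^\circ\|^2=O(T)$, the inequalities of Doob and Minkowski bound the $L^2$ norm of its maximal absolute value over $t\le T$ by $O(\sqrt T)$. The Borel–Cantelli lemma along powers of two shows that this maximum is $o(T)$. This proves (22).

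If (20) holds at no time up to $T$, then $y=y^L$ and (22) applies directly. Otherwise, let $\tau\le T$ be the last time at which it holds. For $\tau\le k\le T$,
$$
y_k=y_k^L+CA_c^{k-\tau}x_\tau-CA_c^{k-\tau}x_\tau^L.
$$
The last term is $O(\lambda^{k-\tau}\Lambda_T)$, and $\|x_\tau\|_M^2\le c_\tau=O(T)$. All cross terms therefore sum to $O(\sqrt T\Lambda_T)=o(T)$. By (21) and (22),
$$
\sum_{k=\tau}^T\|y_k\|^2\le c_\tau+b(T-\tau)+o(T). \tag{23}
$$

Finally, put $Y_k=\sum_{j<k}\|y_j\|^2$. The noise $n_{y,j}$ is independent of $y_j$ and the past. The strong law for martingale transforms [16, Lemma 2] gives $\sum_{j<k}y_j^\top n_{y,j}=o(Y_k)+O(1)$. Therefore
$$
c_k=bk-(1+o(1))Y_k+o(k). \tag{24}
$$
Since $c_\tau\ge0$, we obtain $Y_\tau=O(T)$ and $Y_\tau+c_\tau\le b\tau+o(T)$. Adding (23) gives $\sum\|y_k\|^2\le bT+o(T)$. Dividing by the disturbance energy completes the proof. ∎

*Remark 3.* The rule is asymptotically unrestrictive. By (24), any trajectory with $\limsup_T\Gamma_T<\gamma_0$ and $\|x_k\|^2=o(k)$ almost surely satisfies (20) for all large $k$.

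## IV. Numerical Example

The following numbers evaluate the proved bounds. They do not come from simulation.

### A. The Gaussian Case

For $\delta=1$, inequality (7) encloses the exact worst-case ultimate failure probability. The upper ends remain valid for every $\delta$.

| Bound $p$ of [1] | Interval containing $\Pi_1(p)$ |
|---|---|
| $0.25$ | $[0.090,\ 0.116]$ |
| $0.10$ | $[3.1\times10^{-3},\ 3.6\times10^{-3}]$ |
| $0.05$ | $[1.5\times10^{-5},\ 1.8\times10^{-5}]$ |

For a failure probability of one percent, the bound of [1] requires $\gamma=10\gamma_0$. By (7) and Theorem 3, $\gamma=2.9\gamma_0$ suffices. By (7) and Theorem 4, $\gamma=2.8\gamma_0$ does not suffice in general.

### B. The Non-Gaussian Case

In (10), take $m=0$, $\varepsilon=0.1$ and $\Delta d_k=\pm1$ with equal probabilities. Then $\gamma_0^2=8.75$, $\beta>8.9$ and
$$
\bar\xi\ge\tfrac15\,\mathbb E\big[f_k\operatorname{sign}(\Delta d_k+n_{d,k})\big]=\frac{1-2\bar\Phi(1)-\sqrt{2/(\pi e)}}{10}>0.0198.
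$$
The value $p=0.01$ corresponds to $\gamma\approx29.6$. With $\theta=10^{-6}$, inequality (19) gives $\liminf_T\Gamma_T>57$ almost surely. The ultimate failure probability is therefore one, although (5) holds at every step.

## V. Conclusion

Under Assumption 1, the guarantee provided by the one-step constraint of [1] depends on the noise law. For Gaussian noise, its exact worst-case ultimate failure probability is $\Pi_\delta(p)$. With covariance information alone, it guarantees no finite gain in general. Tracking the measured output energy recovers the level $\gamma_0$ almost surely, without changing the offline design.

The sharpness proved here is a supremum over systems and certificates. The exact Gaussian value for a given nonregular system and certificate remains open, as does the effect of model error from finite data.

## Appendix

### A. Proof of Lemma 1

We use scaling and additivity of squared Bessel processes [17, Ch. XI, §1]. Additivity means that for a sum of independent such processes, the dimensions and the initial values add.

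(i) Let $Q_0=0$ and $\tau_h=\inf\{t:Q_t-\delta t\ge h\}$ for $h>0$. By scaling, $\tau_h$ has the law of $h\tau_1$. Moreover, $\mathbb P\{\tau_1=t\}\le\mathbb P\{Q_t=1+\delta t\}=0$. Thus $\mathbb P\{Z^{\delta,0}\ge h\}=\mathbb P\{\tau_1\le1/h\}$ is continuous in $h$.

By additivity, the processes with parameters $(\delta',q)$ and $(\delta,0)$ can be coupled so that they differ by squared Bessel processes with parameters $(|\delta'-\delta|,0)$ and $(0,q)$. By Doob's inequality, the maxima of these on $[0,1]$ tend to zero in probability.

(ii) Let $Q_0=q'$ and $N^*_t=Q_t-q'-\delta t$. Then $d\langle N^*\rangle_t=4(q'+\delta t+N_t^*)\,dt$. By the Dambis–Dubins–Schwarz theorem [17, Ch. V, §1], each of $N,N^*$ is a Brownian motion evaluated at its own quadratic variation, possibly on an enlarged space. Using regular conditional distributions, couple them so that the Brownian motion $W$ is the same.

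The function $F(t)=\langle N^*\rangle_t-\langle N\rangle_t$ is absolutely continuous. Almost everywhere,
$$
F'(t)\ge4\big[q'-q+W(\langle N^*\rangle_t)-W(\langle N\rangle_t)\big].
$$
The right side is continuous, and it is positive at every zero of $F$. Thus $F$ increases strictly near each zero. Since $F(0)=0$, it follows that $F\ge0$. Hence
$$
\max_{t\le1}N_t=\max_{s\le\langle N\rangle_1}W(s)\le\max_{s\le\langle N^*\rangle_1}W(s)=Z^{\delta,q'}.
$$

(iii) Let $Q_0=0$. The martingale $N_t=Q_t/\delta-t$ satisfies $d\langle N\rangle_t\le4(t+N_t)\,dt$. Parts (i) and (ii) give $\Pi_\delta\le\Pi_1$.

Next, $\Pi_\delta(p)$ is the probability that the nonnegative martingale $Q_t+\delta(1-t)$ reaches $\delta/p$ on $[0,1]$. Doob's inequality bounds this by $p$. Applied to the exponential of this martingale, it gives
$$
\Pi_\delta(p)\le e^{-\lambda\delta/p}\,\mathbb Ee^{\lambda Q_1}=e^{-\lambda\delta/p}(1-2\lambda)^{-\delta/2},\qquad 0<\lambda<1/2.
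$$
Take $\lambda=(1-p)/2$.

For $\delta=1$, the event is that $W_t^2+1-t$ reaches $r$. It contains $\{\max_{t\le1}|W_t|\ge\sqrt r\}$, whose probability is $4\sum_{j\ge0}(-1)^j\bar\Phi((2j+1)\sqrt r)$ by reflection. This gives the lower bound in (7).

If the first crossing occurs at time $1-s$, then $|W_{1-s}|=\sqrt{r-s}$. By the strong Markov property, $|W_1|\ge\sqrt r$ then has conditional probability at least
$$
\bar\Phi\Big(\frac{\sqrt s}{\sqrt r+\sqrt{r-s}}\Big)\ge\bar\Phi\big(\sqrt r-\sqrt{r-1}\big).
$$
Since $\mathbb P\{|W_1|\ge\sqrt r\}=2\bar\Phi(\sqrt r)$, the upper bound follows. ∎
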